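# Nonconvex Games Coupled Through One Scalar Signal: Quasi-Nash Equilibria by Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the computation of a Quasi-Nash Equilibrium (QNE) in nonconvex games whose $Q$ players interact only through one scalar signal, such as a price or an aggregate of the strategies. We assume compact convex strategy sets, continuous gradients, and a Lipschitz clearing condition that changes sign over the range of the signal. No concavity, monotonicity, potential function or weak coupling is required. The profiles that are stationary at a common signal may form a curve with exponentially many folds. We show how to bisect such a curve without tracing it.

For scalar loads and normalized data, a deterministic protocol finds an $\varepsilon$-QNE with $O(Q\log(Q/\varepsilon))$ one-bit measurements of the clearing condition and $O(Q\log^3(Q/\varepsilon))$ bits of signaling per player, local computation being unrestricted. For small $\varepsilon$ and general (nonadditive) clearing conditions, the number of measurements is optimal up to a constant. For polynomial data on polytopes of fixed dimension, the whole computation takes time polynomial in the input size and $\log(1/\varepsilon)$, and it is exact for quadratic games with linear loads. By contrast, local Nash equilibria in this class are NP-hard to detect and can require $\Omega(1/\varepsilon)$ bits. For the cognitive radio game of Pang and Scutari, the protocol bounds the signaling among mutually noninterfering cells, however strong the interference inside each cell is.

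## 1 Introduction and Motivation

In a Cognitive Radio (CR) network, secondary users (SUs) must keep their total interference at a primary user (PU) below a limit. A common way to enforce the limit is to charge a price. If every user solves a concave problem that depends on the others only through that price, the right price is found by bisection: it is raised when the interference is too high and lowered otherwise.

This fails once the users also optimize their sensing. Their problems become nonconvex, and classical theory no longer guarantees a Nash Equilibrium (NE). Pang and Scutari [1, 2] therefore introduced the QNE, at which every player is stationary and the price clears, and proved that it exists. A player may now have many stationary points at one price, and these appear and vanish as the price moves. Too much interference then says nothing about the side on which the equilibrium price lies. Whether a QNE can still be reached quickly, with little signaling, is the subject of this work.

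### 1.1 Related work

The relevant results fall into three groups.

**- Nonconvex games under structural conditions** [1]–[4]. The existence proofs in [1, 2] are not constructive. The distributed algorithms in [3] converge under conditions that make best responses single-valued and interference weak. More recent schemes for QNE [4] also rely on structural assumptions on the game. These methods allow vector couplings, which we do not treat.

**- Problems with a low-dimensional coupling** [5]–[9]. Approximate NE of aggregative games are computed in [5, 6], with an error that vanishes only as each player becomes negligible. Rank-one bimatrix games are solved by bisection [7], because the problem at each parameter value is a linear program. Polynomial algorithms are also known for local minima of concave and of indefinite quadratic knapsack problems [8, 9], where there is a single objective.

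**- Path following and communication** [10]–[15]. Browder's theorem [10] gives each player a continuum of stationary points. Traversing several curves at a common height is the mountain climbing problem [11], and the number of moves can be exponential in the number of climbers [12]. Equilibria are in general expensive to communicate, even in potential games [13]. The closest positive result is the $O(\log^2 n)$-bit protocol for the planar Sperner problem in [15]. Like the connectivity protocol of [14], it rests on bisecting a path that one party knows. With many players, the path to be bisected is exponentially long and no party knows it.

### 1.2 Main contributions

We give a bisection method for the mountain climbing problem with any number of climbers. It maintains one subpath per player and shrinks the product of their lengths geometrically. In summary:

- Under assumptions (A1)–(A3) below, an approximate QNE is reached with signaling polynomial in $Q$ and $\log(1/\varepsilon)$ (Theorem 3). The number of measurements has the optimal order for general clearing conditions (Theorem 6).
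- For players of fixed dimension with polynomial data, the method runs in polynomial time (Theorem 4). In particular, it solves exactly every affine variational inequality over a product of such polytopes whose matrix is block diagonal plus rank one.
- The method applies to the game of [1] when multi-user interference (MUI) is confined to cells (Theorem 7).

Sec. 2 gives the system model and Sec. 3 the class of games. Sec. 4 contains the main results, Sec. 5 treats the multi-cell CR network, Sec. 6 discusses extensions, and Sec. 7 concludes. Proofs are in the appendices.

## 2 System Model

### 2.1 The sensing and transmission phases

We recall the motivating model [1]. There are $M$ SUs and $N$ carriers. The strategy $x_r$ of SU $r$ consists of a sensing time $\tau_r$, detection thresholds, and powers $p_r=(p_{r,k})_k$ with $0\le p_{r,k}\le p^{\max}_{r,k}$. After the change of variables in [1], it ranges over a polytope $\mathcal Y_r$, which we assume nonempty. Setting $p_r=0$ keeps a strategy in $\mathcal Y_r$. The throughput and the average interference at the PU are

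$$R_r=\Big(1-\frac{\tau_r}{T}\Big)\sum_{k=1}^N(1-P^{\rm fa}_{r,k})\ln\Big(1+\frac{|H_{rr}(k)|^2p_{r,k}}{\sigma_{r,k}^2+\sum_{s\ne r}|H_{sr}(k)|^2p_{s,k}}\Big),\qquad J_r=\sum_{k=1}^NP^{\rm miss}_{r,k}\,w_{r,k}\,p_{r,k}.$$

The false alarm and missed detection probabilities are smooth functions of the sensing variables of SU $r$, and $w_{r,k}>0$.

Given positive limits $I_r^{\max}$ and $I^{\max}$, a QNE is a tuple $(x,\lambda,\pi)$ in which each $x_r$ is stationary for maximizing $R_r-(\pi+\lambda_r)J_r$ over $\mathcal Y_r$, and

$$0\le\lambda_r\perp I_r^{\max}-J_r\ge0,\qquad 0\le\pi\perp I^{\max}-\sum_rJ_r\ge0.\tag{1}$$

### 2.2 The signaling phase

The decision makers, called *agents*, may be single users or groups of users. Each knows only its own problem. Agents broadcast bits to one another. They may also try a strategy profile and receive a one-bit *measurement*, for instance a busy tone from the PU. We count broadcast bits and measurements. Local computation is free, except in Theorem 4.

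## 3 Games with One Coupling Signal

### 3.1 Aggregative game with pricing

Player $q=1,\dots,Q$ has a compact convex strategy set $\mathcal Z_q$, a payoff $u_q$ and a load $g_q\ge0$. Both functions are continuously differentiable and otherwise arbitrary.

> **Players' optimization.** Given $z_{-q}$ and $\pi$, player $q$ solves
> $$\max_{z_q\in\mathcal Z_q}\ u_q\Big(z_q,\sum_rg_r(z_r)\Big)-\pi g_q(z_q).\tag{2}$$
> **Price equilibrium.**
> $$0\le\pi\perp I^{\max}-\sum_qg_q(z_q)\ge0.\tag{3}$$

These games have no potential in general. For example, with $g_q(z_q)=z_q$ they include every smooth two-player game on the unit square.

One parameter $\theta\ge0$ describes both the aggregate and the price, through $S(\theta)=\min\{\theta,I^{\max}\}$ and $\pi(\theta)=\max\{\theta-I^{\max},0\}$. Put

$$F_q(z,\theta)=-\nabla_zu_q(z,S(\theta))-\big[\partial_Su_q(z,S(\theta))-\pi(\theta)\big]\nabla g_q(z),\qquad E(\theta,g)=\sum_qg_q-S(\theta).\tag{4}$$

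A QNE of (2)–(3) is then a pair $(\theta,z)$ such that $E(\theta,g(z))=0$ and each $z_q$ belongs to

$$\mathrm{Sol}_q(\theta)=\{z\in\mathcal Z_q:\ (y-z)^TF_q(z,\theta)\ge0\ \text{ for all }y\in\mathcal Z_q\}.$$

### 3.2 Unified formulation and main notation

We do not need $F_q$ to be a gradient or $E$ to be additive. We assume only the following, for known constants $L\ge1$, $0<\Theta\le L$ and $d\ge1$.

**(A1)** Each $\mathcal Z_q$ is a nonempty compact convex subset of a Euclidean space. The map $F_q$ is continuous on $\mathcal Z_q\times[0,\Theta]$, and the load $g_q:\mathcal Z_q\to[-L,L]^d$ is continuous.

**(A2)** The real-valued *excess* $E(\theta,g_1,\dots,g_Q)$ is $L$-Lipschitz in the maximum norm on $[0,\Theta]\times\prod_qg_q(\mathcal Z_q)$.

**(A3)** $E(0,g(z))\ge0$ if $z_q\in\mathrm{Sol}_q(0)$ for all $q$, and $E(\Theta,g(z))\le0$ if $z_q\in\mathrm{Sol}_q(\Theta)$ for all $q$.

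For (4), the first half of (A3) is automatic. The second half asks for a price $\pi^{\max}$ so high that all stationary responses respect the limit, and then $\Theta=I^{\max}+\pi^{\max}$. If there is no side constraint, (A3) always holds: take $\Theta=I^{\max}$ above the largest possible total load.

**Definition 1.** Let $0<\varepsilon\le1$. A pair $(\theta,z)$ is an *$\varepsilon$-QNE* if $|E(\theta,g(z))|\le\varepsilon$ and, for every $q$, $z_q\in\mathrm{Sol}_q(\theta_q)$ for some $\theta_q$ with $|\theta_q-\theta|\le\varepsilon$.

Thus every agent is exactly stationary at a signal close to the common one. If $F_q$ is Lipschitz in $\theta$, its stationarity residual at $\theta$ is $O(\varepsilon)$. By continuity, limit points of $\varepsilon$-QNE as $\varepsilon\to0$ are exact QNE.

A *measurement* at $(\theta,z)$ returns "red" if $E(\theta,g(z))>\varepsilon/2$ and "blue" if $E(\theta,g(z))<-\varepsilon/2$. In between, the answer may be any fixed function of $(\theta,z)$. The agents need not know $E$.

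## 4 Solution Analysis

### 4.1 NE and local NE

We first record that the stronger solution concepts are intractable in this class. Both reductions are of a standard kind. An *$\varepsilon$-local NE* is an $\varepsilon$-QNE in which each $z_q$ is a local maximizer at the price $\pi(\theta_q)$.

**Proposition 2.** *Consider games (2)–(3) that satisfy (A1)–(A3), with $\mathcal Z_q=[0,1]$, linear loads, and $u_q$ independent of the aggregate.*

*(i) For quadratic payoffs, it is NP-hard to decide whether a NE exists, and likewise for a local NE.*

*(ii) Finding an $\varepsilon$-local NE requires $\Omega(1/\varepsilon)$ bits, even for bounded-error randomized protocols and two players with 1-Lipschitz marginal payoffs who are promised that an exact NE exists.*

*Proof.* See Appendix D.

### 4.2 Quasi-Nash equilibrium

Neither obstacle is present for the QNE. Let $\Lambda=\log_2Q+d\log_2(2L/\varepsilon)$.

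**Theorem 3.** *Under (A1)–(A3), a deterministic protocol finds an $\varepsilon$-QNE with $O(Q\Lambda)$ measurements, while each agent broadcasts $O(Q\Lambda^3)$ bits. The constants are absolute. For the additive excess in (4), the agents can simulate the measurements within the same bit bound.*

The bounds depend neither on the dimensions of the strategy sets nor on any smoothness constant of the maps $F_q$. When the agents' problems are explicit, the local computation is efficient too.

**Theorem 4.** *Fix $d$. Assume (A1)–(A3), with rational polytopes $\mathcal Z_q\subset\mathbb R^d$, $g_q(z)=z$, and $L$ given in binary. Suppose that each $F_q$ is a polynomial map with rational coefficients, densely encoded, on each interval of a given rational partition of $[0,\Theta]$. Suppose also that $E$ can be evaluated to $b$ bits in time polynomial in $b$ and the input size.*

*(i) An $\varepsilon$-QNE can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

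*(ii) If $E$ and all $F_q$ are given as rational affine maps of $(\theta,z)$ on each interval of the partition, an exact rational QNE can be computed in polynomial time.*

*Proof of Theorems 3 and 4.* See Appendix B.

The number of players is part of the input. Polynomial loads can be absorbed into $E$. Hence, under (A3), part (i) covers the games (2)–(3) with polynomial payoffs and loads on polytopes of fixed dimension, and part (ii) covers those with quadratic payoffs and linear loads.

Part (ii) also covers the variational inequality on $\prod_q\mathcal Z_q$ with map $z\mapsto c+(D+uv^T)z$, for any block diagonal $D$. To see this, choose $\beta\ge\max\{1,\max_z|v^Tz|\}$, replace $v^Tz$ by $\theta-\beta$ in the map, and set $\Theta=2\beta$ and $E=v^Tz+\beta-\theta$. No sign or definiteness condition on $D$, $u$ or $v$ is needed.

### 4.3 Bisection for the mountain climbing problem

Both theorems rest on a combinatorial result. Agent $q$ privately holds a *walk* $a_q:\{0,\dots,n_q\}\to\{0,\dots,H\}$ with steps $\pm1$ and $n_q\le n$. It starts at height $0$, ends at height $H$, and is strictly between these heights elsewhere. A *turning point* is an interior local extremum. The walks are *generic* if no two turning points, of the same or of different walks, have the same height.

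A *configuration* is a tuple of vertices, one per walk, of equal height. Every configuration is colored red or blue, and its color is revealed on query.

**Theorem 5.** *Let the walks be generic, and let the configurations at heights $0$ and $H$ have different colors. Algorithm 1 finds two configurations of different colors that differ by one step in every walk. It uses $O(Q\log n)$ color queries and $O(Q\log^3n)$ broadcast bits per agent. If the walks are given by their lists of turning heights, its running time is polynomial in $Q$, $\log n$ and the lengths of the lists.*

*Proof.* See Appendix A.

We now describe the algorithm.

**Pieces and boxes.** For $0\le l<h\le H$, an *$(l,h)$-piece* of a walk is a subwalk with at least one edge, whose two ends have heights in $\{l,h\}$ and whose other vertices have heights strictly between. It is *crossing* if its ends have different heights. Two facts are immediate.

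**(F1)** An edge with both heights in $[l,h]$ lies in exactly one $(l,h)$-piece.

**(F2)** If $[l',h']\subseteq[l,h]$, the $(l',h')$-piece through an edge is contained in the $(l,h)$-piece through it.

A *box over $(l,h)$* is a product of crossing $(l,h)$-pieces, one per agent, viewed as a set of $Q$-tuples of edges. Its cardinality is written $|B|$. A box has a bottom and a top configuration, and it is a *bracket* if these have different colors. It is a *unit* box if $h=l+1$, that is, if $|B|=1$. The entire walks form a bracket, and we seek a unit bracket.

**Splitting a box.** Let $B$ be a box over $(l,h)$ with $h\ge l+2$, bottom $u$ and top $v$. Orient its pieces from bottom to top. Their first edges form a unit box $B_0$, whose top we call $u^+$. Any later visit of a piece to height $l+1$ is a turning point, so there is at most one such visit among all the pieces.

- If there is none, the remainders of the pieces form a box $B_1$ over $(l+1,h)$, with ends $u^+$ and $v$.
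- Otherwise one agent $q$ makes an *excursion* from $u_q^+$ back to a vertex $w$ of height $l+1$. Let $u'$ be $u^+$ with $u^+_q$ replaced by $w$, and let $B_1$ be the box over $(l+1,h)$ with ends $u'$ and $v$. By genericity, the excursion attains its maximum height $h'<h$ only once, so it consists of two crossing $(l+1,h')$-pieces. Let every other agent $r$ take the part of its piece from $u_r^+$ to its first visit to $h'$. Together with the two halves of the excursion, these parts give boxes $B_2$ and $B_3$ over $(l+1,h')$. Their bottoms are $u^+$ and $u'$, and they have the same top $v'$.

The parts link $u$ to $v$, along $u,u^+,v$ or along $u,u^+,v',u',v$. So if $B$ is a bracket, one of its parts is a bracket, and three further queries find it. Splitting alone may gain only one level at a time. The next construction lets us skip almost all the splits.

**The central sequence.** Let $B$ be a bracket over $(l_0,h_0)$. Each agent marks a middle edge $e_q$ of its piece. For $l_0\le l\le h_0$, define $\mathcal P(l)$ as follows.

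1. If some $e_q$ has an end below $l$, set $\mathcal P(l)=\emptyset$.
2. Otherwise let $h_q(l)$ be the largest height on the $(l,h_0)$-piece through $e_q$, and put $h(l)=\min_qh_q(l)$.
3. If some $e_q$ has an end above $h(l)$, set $\mathcal P(l)=\emptyset$. Otherwise let $\mathcal P(l)$ be the product of the $(l,h(l))$-pieces through the edges $e_q$.

Write $V(l)=|\mathcal P(l)|$, and call $l$ *good* if $\mathcal P(l)$ is a bracket. By (F2), $h(l)$ is nonincreasing and the sets $\mathcal P(l)$ decrease. Moreover $\mathcal P(l_0)=B$ and $\mathcal P(h_0)=\emptyset$. Goodness need not be monotone in $l$. We only look for a good level followed by one that is not good, using a weighted binary search in the manner of [16].

> **Algorithm 1.** Let $B$ be the product of the entire walks. While $B$ is not a unit box, run the following phase.
>
> (S.1) Form the central sequence of $B$, and set $(l_1,l_2)=(l_0,h_0)$.
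>
> (S.2) Find the largest $l\in[l_1,l_2]$ with $V(l)\ge\frac12\big(V(l_1)+V(l_2)\big)$.
>
> (S.3) If $l$ is not good, set $l_2=l$ and return to (S.2). Otherwise, if $l+1$ is good, set $l_1=l+1$ and return to (S.2).
>
> (S.4) If $\mathcal P(l)$ is a unit box, replace $B$ by it. Otherwise split $\mathcal P(l)$ and replace $B$ by a part that is a bracket.

### 4.4 Optimality of the number of measurements

If every $\mathrm{Sol}_q(\theta)$ is a single point that is Lipschitz in $\theta$, ordinary bisection uses $O(\log(1/\varepsilon))$ measurements. The extra factor $Q$ in Theorem 3 cannot be avoided in general.

**Theorem 6.** *Let $d=L=1$ and $\varepsilon\le(60Q)^{-2}$. Consider a protocol, possibly randomized and with unlimited signaling, that learns about $E$ only through measurements. If it finds an $\varepsilon$-QNE with probability at least $1/2$ whenever (A1)–(A3) hold, then it makes at least $\frac Q2\log_2(1/\varepsilon)-1$ measurements in the worst case.*

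*Proof.* See Appendix C.

The hard instances have price-taking players with scalar strategies and a nonadditive excess. Their stationary profiles form a single curve, which passes through one price level at least $\varepsilon^{-Q/2}$ times. Following that curve can therefore take exponentially many steps.

## 5 The Multi-cell Case

We return to Sec. 2.1. Partition the SUs into $Q$ *cells* such that $H_{sr}(k)=0$ whenever $r$ and $s$ lie in different cells. An example is a set of separated femtocells that share one macro receiver. Each cell acts as one agent. Put

$$L=\max\Big\{Q+1,\ \ I^{\max}+\frac{MN}{I^{\max}},\ \ \sum_{r,k}w_{r,k}\,p_{r,k}^{\max}\Big\}.$$

**Theorem 7.** *For arbitrary channels inside the cells, there is a deterministic protocol in which each cell broadcasts $O(Q\log^3(L/\varepsilon))$ bits and which ends with a tuple $(x,\lambda,\pi)$, $\pi\ge0$, such that:*

*(i) in each cell, all SUs satisfy their stationarity conditions and their local conditions in (1) exactly, at a cell price within $\varepsilon$ of $\pi$;*

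*(ii) $\sum_rJ_r\le I^{\max}+\varepsilon$, and $\sum_rJ_r\ge I^{\max}-\varepsilon$ if $\pi>0$.*

*Proof.* See Appendix E.

Sensing times, thresholds and powers are all free variables here. The numbers of users and carriers enter only through a logarithm. Computation and signaling inside a cell are not counted.

## 6 Extension of the Framework

**Carriers as agents.** Suppose that the sensing variables are fixed and that the only local constraints are spectral masks. The carriers are then coupled only by the price, whatever the MUI, so each carrier is an agent of dimension $M$. Multiplying each first-order condition by its positive denominator makes it polynomial and leaves the solutions over a box unchanged. Assumption (A3) follows as in Appendix E. For fixed $M$ and rational data, Theorem 4 thus solves this priced power control game to accuracy $\varepsilon$ in polynomial time.

**Multiple PUs and one price.** Let the load of a cell be the vector of its interference levels at $P$ primary receivers. Let $\rho$ be the largest ratio of total interference to limit over these receivers, and take $E=\rho-\min\{\theta,1\}$ and $\pi=\max\{\theta-1,0\}$. By (6) below, a high enough price makes $\rho\le1$. Theorem 3 then applies with $d=P$ and protects all PUs, up to a factor $1+\varepsilon$, with one price. This equilibrium differs from the one with $P$ prices in [1].

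**Two signals.** If $\theta$ and $E$ are two-dimensional, the formulation of Sec. 3.2 contains the planar Brouwer problem. That problem needs polynomially many evaluations in $1/\varepsilon$ [17] and is PPAD-complete [18]. So Theorem 3 does not extend to two signals, and neither does Theorem 4(i) unless PPAD problems are solvable in polynomial time.

## 7 Conclusions

We showed that, under (A1)–(A3), a QNE of a nonconvex game with one coupling signal can be found by a form of bisection. The signaling is polynomial in $Q$ and $\log(1/\varepsilon)$, and so is the running time for polynomial players of fixed dimension. Local NE do not share these properties, which gives a computational reason for using the QNE. The method does not select among QNE, and it does not cover MUI across cells. We do not know whether the signaling per agent can be made polylogarithmic in $Q$ when the excess is additive.

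## Appendix A: Proof of Theorem 5

Fix a phase, and write $e=(e_1,\dots,e_Q)$.

**Lemma 8.** *Let $\mathcal P(l)$ be a box that is not a unit box, and let $B'$ be one of the parts $B_1,B_2,B_3$ of its split. If $B'$ contains $e$ or meets $\mathcal P(l+1)$, then $B'=\mathcal P(l+1)$.*

*Proof.* Put $h=h(l)$. Under either hypothesis no $e_r$ has an end below $l+1$, so $h(l+1)$ is defined and is at most $h$. If $e_r$ lies in agent $r$'s piece of $B_1$, then $h_r(l+1)\ge h$ by (F2). The only other possibility is that $r$ is the agent $q$ with the excursion and $e_q$ lies in the excursion.

*Case 1: every $e_r$ lies in its piece of $B_1$.* Then $h(l+1)=h$, and $\mathcal P(l+1)=B_1$ by (F1). The boxes $B_2$ and $B_3$, if present, are disjoint from $B_1$ in coordinate $q$. Hence $B'=B_1$.

*Case 2: $e_q$ lies in the excursion.* The excursion is the $(l+1,h_0)$-piece through $e_q$, so $h(l+1)=h'$. The $q$-th factor of $\mathcal P(l+1)$, if that set is nonempty, also lies in the excursion. Hence $B'\ne B_1$, and $B'$ is a product of $(l+1,h')$-pieces. If $B'$ contains $e$, it equals $\mathcal P(l+1)$ by definition. If it meets $\mathcal P(l+1)$, the two are equal by (F1). $\square$

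Throughout the phase, $l_1$ is good and $l_2$ is not. Call $W=V(l_1)-V(l_2)$ the *weight*. For any good $l$, the tuple of first edges of $\mathcal P(l)$ is not in $\mathcal P(l+1)$, so $V(l)-V(l+1)\ge1$. Therefore $W\ge1$, and (S.2) returns some $l<l_2$. By the choice of $l$, both $V(l_1)-V(l)$ and $V(l+1)-V(l_2)$ are at most $W/2$. Each return to (S.2) thus at least halves the weight. The phase reaches (S.4) with $l$ good and $l+1$ not good.

Let $B'$ be the new bracket. We claim that

$$|B'|\le V(l)-V(l+1)\qquad\text{and}\qquad|B'|\le|B|/2.\tag{5}$$

Both are clear if $|B'|=1$. Otherwise $B'$ is one of $B_1,B_2,B_3$, and it differs from $\mathcal P(l+1)$, which is not a bracket. By Lemma 8, $B'\subseteq\mathcal P(l)\setminus\mathcal P(l+1)$, which gives the first inequality. The lemma also gives $e\notin B'$. So some agent's new piece is a subwalk of its piece in $B$ that avoids the middle edge, and it has at most half as many edges. This gives the second inequality.

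The weight starts at $|B|$ and, by (5), ends no lower than $|B'|$. The phase therefore executes (S.2) at most

$$1+\log_2\frac{|B|}{|B'|}\le2\log_2\frac{|B|}{|B'|}$$

times. These bounds telescope, and the first bracket has cardinality at most $n^Q$. In total there are at most $2Q\log_2n$ executions of (S.2) and $Q\log_2n$ phases. Step (S.3) uses at most four color queries and (S.4) at most three.

To evaluate $V(l)$, each agent broadcasts $h_q(l)$, and then the length of its piece and whether it is crossing. It sends a flag instead if these are undefined. This takes $O(\log n)$ bits per agent. As $V$ is monotone and $H\le n$, step (S.2) needs $O(\log n)$ evaluations. For a split, each agent announces whether it has an excursion and, if so, its height. The total is $O(Q\log^3n)$ bits per agent. Every agent knows its own coordinate of each queried configuration. Finally, each local operation is a scan of the list of turning heights, and $V(l)$ has $O(Q\log n)$ bits. This gives the time bound. $\square$

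## Appendix B: Proofs of Theorems 3 and 4

We use Browder's theorem [10]: *if $\mathcal Z$ is a nonempty compact convex subset of a Euclidean space and $\Psi:[0,\Theta]\times\mathcal Z\to\mathcal Z$ is continuous, then $\{(\theta,z):\Psi(\theta,z)=z\}$ has a connected component that meets both $\theta=0$ and $\theta=\Theta$.* Take $\Psi(\theta,z)$ to be the projection of $z-F_q(z,\theta)$ onto $\mathcal Z_q$. Then the graph of $\mathrm{Sol}_q$ has such a component, which we call $C_q$.

**Proof of Theorem 3.** Let $\delta=\varepsilon/(2L)$.

*Step 1: chains.* The image of $C_q$ under $(\theta,z)\mapsto(\theta,g_q(z))$ is connected. So there are points $(\theta^i,z^i)\in C_q$, $i=0,\dots,m_q$, with $\theta^0=0$ and $\theta^{m_q}=\Theta$, whose consecutive images are within $\delta$ in the maximum norm. Agent $q$ picks a shortest such chain. Its nonconsecutive images are more than $\delta$ apart, so a cube of side $\delta$ contains at most two of them. Hence $m_q\le m:=2\lceil2L/\delta\rceil^{d+1}$.

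*Step 2: walks.* Let $K=Qm+1$ and $H=K(\lfloor\Theta/\delta\rfloor+1)$. Agent $q$ assigns the heights $A_0=0$, $A_{m_q}=H$, and

$$A_i=K\lfloor\theta^i/\delta\rfloor+(q-1)m+i\qquad(0<i<m_q).$$

It joins consecutive heights by monotone unit steps. The vertices from $A_i$ up to, but excluding, $A_{i+1}$ carry the label $(\theta^i,z^i)$. The last vertex carries the label $(\theta^{m_q},z^{m_q})$.

The interior heights $A_i$ lie strictly between $0$ and $H$, and they are distinct modulo $K$ over all $q$ and $i$. The walks are therefore generic. Since $|A_{i+1}-A_i|\le2K$, we may take $n=2Km$, and $\log n=O(\Lambda)$. No communication has been used so far.

Associate with height $h$ the signal $\vartheta(h)=\min\{\Theta,h\delta/K\}$. Then $|\vartheta(A_i)-\theta^i|\le\delta$ for all $i$. As $\vartheta$ is monotone, a vertex of height $h$ with label $(\theta^i,z^i)$ satisfies $|\vartheta(h)-\theta^i|\le2\delta\le\varepsilon$.

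*Step 3: colors.* Color a configuration of height $h$ by the measurement at $(\vartheta(h),z)$, where $z$ collects its labels. The configurations at heights $0$ and $H$ are instead declared red and blue. By (A3) and the definition of a measurement, $E\ge-\varepsilon/2$ at every red configuration and $E\le\varepsilon/2$ at every blue one.

Theorem 5 returns a red and a blue configuration one step apart. Their signals and loads differ by at most $\delta$, so their excesses differ by at most $L\delta=\varepsilon/2$. Hence $|E|\le\varepsilon$ at the red one, which by Step 2 is an $\varepsilon$-QNE.

For the excess in (4), each agent broadcasts its load rounded to a multiple of $\varepsilon/(2Q)$. The sign of the resulting estimate of $E$ is a valid measurement, and it costs $O(\Lambda)$ bits per agent. $\square$

**Proof of Theorem 4.** (i) We use the following facts [19, 20]. *For a fixed number of variables, one can do the following in time polynomial in the number, degrees and bit sizes of the defining polynomials: eliminate quantifiers, find the connected components of a semialgebraic set and sample points in them, and join two points of a component by a semialgebraic path in it. The path consists of polynomially many arcs, each a graph over an interval of one coordinate.*

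The graph of $\mathrm{Sol}_q$ is defined by a formula in $2d+1$ variables. Since $C_q$ exists, we can compute a path in this graph from $\theta=0$ to $\theta=\Theta$. Cut each arc at the points where some coordinate is neither locally constant nor locally strictly monotone. These points form a finite set defined by a formula in a fixed number of variables. So there are polynomially many of them, and they can be computed.

Every coordinate is now monotone on each arc. A suitable signed sum of the coordinates therefore equals the $\ell_1$ arclength, up to an additive constant. As the chain, take the ends of the arcs and the points where this sum is a multiple of $\delta$. Let $m$ now denote the largest chain length. Then $\log m$ is polynomially bounded, and the $i$-th point of a chain can be computed in polynomial time, with algebraic coordinates.

Define the heights as in Step 2, with one change. Divide the interior indices into consecutive blocks, one per arc, and reverse the order of the offsets $(q-1)m+i$ within each block along which $\theta$ decreases. The estimates of Step 2 are unaffected, and the heights are now monotone within each block. Each walk thus has polynomially many turning points, which can be listed. The label of any vertex is found by binary search. A measurement is a deterministic evaluation of $E$ to accuracy $\varepsilon/2$. Step 3 and the time bound of Theorem 5 complete the proof.

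(ii) Fix an interval of the partition and a face of $\mathcal Z_q$. Consider the pairs $(\theta,z)$ with $\theta$ in the interval, $z$ in the face, and $-F_q(z,\theta)$ in the normal cone of the face. They form a polyhedron of polynomial description size, and the graph of $\mathrm{Sol}_q$ is the union of these polyhedra.

Compute an $\varepsilon$-QNE by (i). Identify a polyhedron containing each $(\theta_q,z_q)$, and an interval containing $\theta$. Over these sets, minimize $t$ subject to $|\theta_q-\theta|\le t$ for all $q$ and $|E(\theta,z)|\le t$. This linear program has value at most $\varepsilon$, and its size is polynomial in the input and independent of $\varepsilon$. Its value is therefore either zero or at least $2^{-s}$, for a polynomially bounded $s$ known in advance. With $\varepsilon<2^{-s}$ the value is zero, and a rational optimal solution is an exact QNE. $\square$

## Appendix C: Proof of Theorem 6

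We use nested zigzags, the familiar source of long climbing paths (cf. [12]). Let $H=2Q+2$, and let $2k+1$ be the largest odd integer not exceeding $1/(5\varepsilon H)$. The hypothesis on $\varepsilon$ gives $2k+1\ge\varepsilon^{-1/2}$. Walk $a_q$ rises from $0$ to $H-q$. It then goes down to $q$ and back to $H-q$, $k$ times, and finally continues up to $H$. Its length $n_q$ is at most $(2k+1)H$.

Call two configurations adjacent if all their coordinates differ by exactly one. We claim that the configurations of the walks $q,\dots,Q$ form a single path from height $0$ to height $H$, with one configuration at each height outside $[q,H-q]$. This is clear for $q=Q$. Walk $q-1$ turns only at heights where the later walks have a single configuration. So each of its monotone runs carries a copy of the subpath between the end heights of the run, and consecutive copies share one end. The claim follows by induction.

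Let $v_0,\dots,v_\nu$ be the path for $q=1$. It has $(2k+1)^Q$ interior vertices at height $Q+1$. Every coordinate of a configuration has the parity of its height. Hence distinct nonadjacent configurations are at distance at least 2 in the maximum norm. For $0<j<\nu$, the map $v_i\mapsto\operatorname{sign}(j-i)$ is thus 1-Lipschitz. It has the 1-Lipschitz extension

$$E_j(z)=\min_i\big[\operatorname{sign}(j-i)+\|z-v_i\|_\infty\big].$$

Interpolate each $a_q$ linearly. Let player $q$ maximize $\theta z-\int_0^za_q$ over $z\in[0,n_q]$, taking $\theta\in[0,H]$ as given, and let its load be $z$. Then $\mathrm{Sol}_q(\theta)=\{z:a_q(z)=\theta\}$, and $E_j$ satisfies (A3).

Let $(\theta,z)$ be a $\frac15$-QNE, and let $h$ be an integer nearest to $\theta$. Then $|a_q(z_q)-h|\le0.7$ for all $q$, so $z$ is within $0.7$ of a unique configuration $v_i$ of height $h$. If $i\ne j$, then $|E_j(z)|\ge0.3$, a contradiction. Thus the output determines $j$.

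Scale $\theta$, $z$ and $E_j$ by $5\varepsilon$. This gives at least $\varepsilon^{-Q/2}$ instances with $L=1$ that have the same players and pairwise disjoint sets of $\varepsilon$-QNE. With its coins fixed, a protocol making at most $b$ measurements has at most $2^b$ outputs on these instances. Success with probability $1/2$ requires $2^b\ge\frac12\varepsilon^{-Q/2}$. $\square$

## Appendix D: Proof of Proposition 2

(i) Take a subset sum instance with positive weights $w_q$ and target $0<I^{\max}<\sum_qw_q$. Let $u_q=w_qz^2$ and $g_q=w_qz$, so that (A3) holds with $\pi^{\max}=3$. Local maximizers lie in $\{0,1\}$, and at $\pi=0$ the only one is $1$. A local NE therefore has $\pi>0$ and yields a subset of weight $I^{\max}$. Conversely, such a subset is a NE at $\pi=1$.

(ii) Let $\eta=1/(2k+1)$, $\varepsilon\le\eta/8$, and $W_i=[(2i-1)\eta,2i\eta]$ for $i=1,\dots,k$. For a nonempty set $A\subseteq\{1,\dots,k\}$, define a continuous function $\phi_A$ on $[0,1]$ as follows. It rises linearly from $-\eta/2$ to $\eta/2$ across each $W_i$ with $i\in A$. It is linear on the remaining intervals, with $\phi_A(0)=-\eta/4$ and $\phi_A(1)=\eta/4$, so it strictly decreases there.

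Give the players sets $A$ and $A'$, and put

$$u_1'(z)=1-\phi_A(z),\qquad u_2'(z)=1+\phi_{A'}(1-z),\qquad g_q(z)=z,\qquad I^{\max}=1.$$

Assumption (A3) holds with $\pi^{\max}=2$. The global minimizers of $\int_0^z\phi_A$ are exactly the centers of the intervals $W_i$, $i\in A$. So if $i\in A\cap A'$, placing $z_1=1-z_2$ at the center of $W_i$ gives a NE with $\pi=1$.

Now take an $\varepsilon$-local NE, and write $\pi_q=\pi(\theta_q)$. If $\pi(\theta)=0$, both players choose $1$, which violates $|E|\le\varepsilon$. Hence $|z_1+z_2-1|\le\varepsilon$. By local optimality, $z_1$ is $0$, $1$, or in some $W_i$ with $i\in A$. The same holds for $1-z_2$ with $A'$. The points $0$, $1$ and the intervals $W_i$ are at mutual distance at least $\eta$, so $z_1$ and $1-z_2$ lie in the same one of them.

If $(z_1,z_2)=(0,1)$, then $\pi_1\ge1+\eta/4$ and $\pi_2\le1-\eta/4$, contradicting $|\pi_1-\pi_2|\le2\varepsilon$. The case $(1,0)$ is symmetric. So $z_1$ identifies an element of $A\cap A'$.

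Running a protocol for its allotted length and checking this element decides whether $A$ and $A'$ are disjoint. That requires $\Omega(k)$ bits for bounded-error randomized protocols [21]. Choosing $k$ of order $1/\varepsilon$ gives the claim. $\square$

## Appendix E: Proof of Theorem 7

For each cell, let $\mathcal Z_q$ be the product over its SUs of the sets $\mathcal Y_r\times[0,N/I_r^{\max}]$, with variables $(x_r,\lambda_r)$. Let $F_q$ have the components

$$\big(-\nabla_{x_r}R_r+(\pi(\theta)+\lambda_r)\nabla J_r,\ \ I_r^{\max}-J_r\big).$$

These involve only $\theta$ and the variables of the cell. Let $g_q$ be the sum of the $J_r$ in the cell, let $E$ be as in (4), and put $\Theta=I^{\max}+MN/I^{\max}$. Then (A1) and (A2) hold with $d=1$ and the stated $L$.

Take a point of $\mathrm{Sol}_q(\theta)$, and test the variational inequality with $p_r$ replaced by $0$. As $J_r$ is linear in $p_r$,

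$$(\pi(\theta)+\lambda_r)J_r\le p_r^T\nabla_{p_r}R_r\le\sum_{k=1}^N\frac{|H_{rr}(k)|^2p_{r,k}}{\sigma_{r,k}^2+\sum_s|H_{sr}(k)|^2p_{s,k}}<N.\tag{6}$$

If $\lambda_r=N/I_r^{\max}$, the variational inequality in $\lambda_r$ gives $J_r\ge I_r^{\max}$, contradicting (6). The upper bound on $\lambda_r$ is therefore inactive, and the local conditions in (1) hold exactly.

At $\theta=\Theta$, inequality (6) gives $J_r<I^{\max}/M$ for all $r$, so $E<0$. At $\theta=0$ we have $E=\sum_rJ_r\ge0$. Hence (A3) holds, and Theorem 3 gives an $\varepsilon$-QNE with the stated signaling. Set $\pi=\pi(\theta)$. Claim (i) follows because $\pi(\cdot)$ is 1-Lipschitz. Claim (ii) follows from $|E|\le\varepsilon$, since $S(\theta)\le I^{\max}$ with equality when $\pi>0$. $\square$
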